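# FALSE DISCOVERY RATE CONTROL FOR DISTINCT SPATIAL REGIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

A spatial analysis may detect one signal region many times. The clusterwise false discovery rate credits every such detection, and each credit makes room for more false clusters. We study the *regionwise false discovery rate*, in which each connected component of the signal support is credited once. The analyst cannot tell which detections are repeats, and we ask whether this rate can nevertheless be controlled for all non-negative signals.

On a line it can. Testing at level $\alpha$ in every gap between discoveries gives finite-sample control, under a Poisson model for false clusters or with independent p-values. A buffered version handles finite-range dependence with no Poisson approximation. On a lattice of dimension two or more the answer changes. If the noise has a density, any procedure that reports single sites and controls the regionwise rate at level $\alpha$ also controls the familywise error rate at level $8\alpha$.

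For sparse single-site signals in Gaussian white noise, we find the limiting optimal power among procedures whose clusters have polylogarithmic diameter. Counting regions once leaves the detection boundary unchanged on a line, and raises it to the Bonferroni boundary in higher dimensions. We also find the boundary when one credit covers only a box, or only a connected set of limited size.

# Chapter 1. Introduction

A copy number study reports amplified segments, and an imaging study reports activated areas. In both cases the reader wants to know what fraction of the separate findings are spurious. The pointwise false discovery rate (FDR) answers this poorly, since it counts a large region once per location. The clusterwise FDR of Siegmund, Zhang, and Yakir [19], developed further by Chouldechova [4], counts clusters instead.

Noise can still break one region into many clusters. Chouldechova [4, §3.1] notes this and accepts it, because the clusterwise guarantee is unaffected. Her measure of power [4, §2.4], however, counts each region once. We ask what happens when the error criterion does the same.

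### Chapter outline

Section 1.1 defines the criterion, and Section 1.2 shows that the clusterwise procedure can fail it completely. Section 1.3 reviews related work. Chapter 2 treats the line and Chapter 3 treats higher dimensions and power. Longer proofs are in Appendix A.

## 1.1 Statement of the problem

We observe $y(t)=\mu(t)+\epsilon(t)$ for $t\in D$, with $\mu\ge0$. The domain $D$ is either $[0,T]$ or a lattice $\{1,\dots,m\}^d$ with nearest-neighbour adjacency. Let $D_1=\{t:\mu(t)>0\}$ and $D_0=D\setminus D_1$. The connected components of $D_1$ are the *regions*.

A procedure, possibly randomized, reports disjoint connected clusters with union $\mathcal E$. As in [4], a cluster is false if it misses $D_1$.

**Key notation.**

$$
\begin{aligned}
V&=\#\text{ of false clusters}\\
K&=\#\text{ of regions that meet }\mathcal E\\
\mathrm{rFDR}&=\mathbb E\big[V/(V+K)\big]=\text{regionwise FDR, with }0/0=0\\
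\mathrm{FWER}&=\mathbb P(V>0)
\end{aligned}
$$

A procedure is *valid at level* $\alpha\in(0,1)$ if its error rate is at most $\alpha$ for every $\mu\ge0$.

Most of our procedures first select a finite set of points $A$. For $B\subset D$, put

$$N_B(A)=|A\setminus B|+\#\{\text{components of }B\text{ that meet }A\},$$

and write $N=N_{D_1}$. If the points of $A$ are reported individually, then $V+K=N(A)$. The function $N_B$ is nondecreasing. A new point raises it by at most one, and by exactly one if the point lies outside $B$.

## 1.2 Standard approach: Clusterwise procedure

Let $R_z$ be the number of clusters above level $z$, and $\lambda_z$ its mean under the global null. The procedure of [19] thresholds at $\hat z=\inf\{z\ge z_{\min}:\lambda_z\le\alpha R_z\}$. The merge rule of [4, §3.1] joins exceedances that are within distance $\tau$, or that lie in one component of the excursion set at a lower level $z_0\le z_{\min}$. Merging does not prevent the following failure.

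**Proposition 1.1.** *Let $D=\{1,\dots,T\}$ with iid $N(0,1)$ noise and no smoothing. Let $\mu=a>0$ on the left half of $D$ and $\mu=0$ on the right half. For any fixed $a,\alpha,\tau\ge1$ and $z_0\le z_{\min}$, the clusterwise procedure has $\mathrm{rFDR}\to1$ as $T\to\infty$.*

*Proof.* Write $\bar\Phi=1-\Phi$, and fix $z>z_{\min}$ so large that

$$\alpha\,\bar\Phi(z-a)\,\Phi(z_0-a)^{2\tau}>2\bar\Phi(z).$$

Call $t$ isolated if $y(t)>z$ and $y(s)<z_0$ for $0<|s-t|\le\tau$. An isolated site is a cluster by itself at every level in $[z_{\min},z]$.

By the law of large numbers, the left half has $(\frac T2+o_P(T))\bar\Phi(z-a)\Phi(z_0-a)^{2\tau}$ isolated sites. Since $\lambda_z\le T\bar\Phi(z)$, we get $\hat z\le z$ with probability tending to one. The number of isolated sites in the right half also grows linearly. Hence $V\to\infty$ in probability, while $K\le1$. □

## 1.3 Literature review

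**Repeated detections.** Chen and Storey [2] criticize the FDR in linkage analysis, where one locus yields many rejections. In the peak testing results of [18, 3], an asymptotic strong-signal assumption ensures that each region yields a single peak. Filters [12] and sizing functions [17] remove redundancy that can be read from the rejection set. For change points, disjoint intervals automatically contain distinct targets, and Davis and Walther [6] control the FDR of such intervals. In our problem the redundancy depends on the unknown support, and our control results assume nothing about signal strength. We know of no earlier result of this kind.

**Local thresholds.** Retesting the pieces left by each discovery is the idea of binary segmentation [16]. The closest precedent for Chapter 2 is FDRSeg, due to Li, Munk, and Sieling [14]. It calibrates each segment by its own length and bounds a Gaussian change-point FDR by $2\alpha/(1-\alpha)$ for $\alpha<1/3$. There the targets are points, so a target cannot contain several discoveries. Earning new error budget with each discovery comes from alpha-investing [9], and LORD [11] uses the distance to the last discovery. Our leave-one-out argument adapts that of Gavrilov, Benjamini, and Sarkar [10]. Masking a dependence neighbourhood is taken from Nguyen and Fithian [15].

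**Lower bounds.** Donoho [7] showed that arbitrarily small perturbations can rule out inference on counts such as the number of modes. Lemma 3.1 uses the same device. Abraham, Castillo, and Roquain [1] found the sharp boundary $\sqrt{2\log(n/k)}$ for ordinary multiple testing with $k$ signals among $n$ sites. That boundary is the benchmark for Theorem 3.2.

# Chapter 2. Control on the Line

### Chapter outline

Section 2.1 introduces the gap procedure and proves control in two models. Section 2.2 extends it to smoothed data.

## 2.1 The gap procedure

The *gaps* of a finite set $A$ are the components of $D\setminus A$. For $t\notin A$, let $g_t(A)$ be the size of the gap containing $t$. Size means length on $[0,T]$ and cardinality on $\{1,\dots,T\}$.

We are given finitely many candidate locations $t$, each with a score $p_t$. Small scores are significant.

**Gap procedure.**

1. Start with $A=\emptyset$.
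2. Add to $A$ every candidate with $p_t\le\theta_t(A)$. On $[0,T]$ take $\theta_t(A)=\alpha/g_t(A)$. On the lattice take $\theta_t(A)=\alpha/(g_t(A)+\alpha)$.
3. Repeat step 2 until nothing is added, and report $A$.

A cluster of height $z$ can be given the score $\lambda_z/T$. The test in a gap $I$ is then $\lambda_z|I|/T\le\alpha$. This is the familywise rule of [4, §2.2], applied as though $I$ were the whole domain.

Each discovery creates one more gap, and so one more budget of $\alpha$. If the discovery is a repeat, the extra gap lies inside a region, where no error can be made. The next lemma makes this precise.

**Lemma 2.1 (Gap count).** *Let $B$ be a finite union of intervals. At most $N_B(A)+1$ gaps of $A$ meet $D\setminus B$. Consequently*

$$\sum_{t\notin A\cup B}\frac1{g_t(A)}\le N_B(A)+1, \tag{2.1}$$

*with an integral in place of the sum on $[0,T]$.*

*Proof.* Divide $A$ into $N_B(A)$ blocks: one for each point outside $B$, and one for each component of $B$ that meets $A$. Components are intervals, so each block consists of consecutive points of $A$, and the gaps within a block lie in $B$. At most $N_B(A)+1$ gaps remain. Each contributes at most one to the sum. □

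Steps 1–3 make sense in any dimension, for any thresholds $\theta_t(A)$ that are nondecreasing in $A$. We call such a rule a *step-down procedure*.

**Lemma 2.2 (Leaving one out).** *Let $A$ be the output of a step-down procedure, and $A^t$ the output when $p_t$ is replaced by $\infty$. Then $A^t\subset A$, and $t\in A$ if and only if $p_t\le\theta_t(A^t)$. If $t\notin A$, then $A=A^t$.*

*Proof.* Call a set $A'$ closed if $p_s>\theta_s(A')$ for every candidate $s\notin A'$. By monotonicity, every iterate lies in every closed set. So the output is the smallest closed set.

The set $A$ stays closed when $p_t$ is raised, so $A^t\subset A$. If $p_t>\theta_t(A^t)$, then $A^t$ is closed for the original scores, and $A=A^t\not\ni t$. If $p_t\le\theta_t(A^t)$, then no set that contains $A^t$ and omits $t$ is closed, so $t\in A$. □

In particular, for $t\in D_0$,

$$\frac{\mathbb 1\{t\in A\}}{N(A)}\le\frac{\mathbb 1\{p_t\le\theta_t(A^t)\}}{N(A^t)+1}. \tag{2.2}$$

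Our first model is the mosaic model of [4], with each cluster reduced to a location and a score.

**Theorem 2.1 (Poisson model).** *Let $D=[0,T]$, let $D_1$ be a finite union of closed intervals, and let $\bar u<\infty$. Suppose the false candidates $(t,p_t)$ form a unit-rate Poisson process on $D_0\times[0,\bar u]$. Suppose the candidates in $D_1$ are finite in number and independent of this process. Then the gap procedure has $\mathrm{rFDR}\le\alpha$. Its supremum over these models is exactly $\alpha$.*

*Proof.* For a Poisson process $\Xi$ of unit rate and measurable $f\ge0$, the Mecke equation [13, Theorem 4.1] states that

$$\mathbb E\sum_{x\in\Xi}f(x,\Xi\setminus\{x\})=\mathbb E\int f(x,\Xi)\,dx .$$

Sum (2.2) over the false candidates, and apply this equation conditionally on the true ones. By (2.1),

$$\mathrm{rFDR}\le\mathbb E\int_{D_0}\frac{\alpha/g_t(A)}{N(A)+1}\,dt\le\alpha .$$

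Sharpness is proved in Appendix A. □

For lattices we state the argument in a form that Chapter 3 will reuse. A p-value is *superuniform* if $\mathbb P(p_t\le u)\le u$ for all $u$.

**Lemma 2.3 (Budget).** *Let $D$ be finite. Suppose each $p_t$ with $t\in D_0$ is superuniform and independent of the vector of other p-values. Let $N\ge 0$ be any nondecreasing set function with $N(A\cup\{t\})=N(A)+1$ for $t\in D_0\setminus A$. Let $w_t(A)\ge0$ be nondecreasing in $A$, with*

$$\sum_{t\in D_0\setminus A}w_t(A)\le\alpha\,(N(A)+1)\qquad\text{for all }A.$$

*Then the step-down procedure with $\theta_t=w_t/(1+w_t)$ satisfies $\mathbb E[\,|A\cap D_0|/N(A)\,]\le\alpha$.*

*Proof.* Fix $t\in D_0$ and condition on the other p-values. This fixes $w=w_t(A^t)$ and $\theta=\theta_t(A^t)$, and

$$\mathbb P(p_t\le\theta)\le\theta=w(1-\theta)\le w\,\mathbb P(p_t>\theta).$$

The event $\{p_t>\theta\}$ equals $\{t\notin A\}$, and on it $A^t=A$. So (2.2) gives

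$$\mathbb E\frac{\mathbb 1\{t\in A\}}{N(A)}\le\mathbb E\frac{w_t(A)\,\mathbb 1\{t\notin A\}}{N(A)+1}.$$

Now sum over $t\in D_0$. □

**Theorem 2.2 (Independent p-values).** *Let $D=\{1,\dots,T\}$, with p-values as in Lemma 2.3. The gap procedure has $\mathrm{rFDR}\le\alpha$.*

*Proof.* Take $w_t(A)=\alpha/g_t(A)$ and use (2.1). □

## 2.2 Extension to smoothed data

Let $D=\{1,\dots,T\}$, and suppose the noise variables $\epsilon(t)$ are independent. Let $p_t$ be a function of the data in the window $W_t=[t-h,t+h]\cap D$, and suppose it is superuniform whenever $\mu=0$ on $W_t$.

For example, take the statistic that equals the smoothed value at $t$ if $t$ is a local maximum, and $-\infty$ otherwise. With iid noise and away from the ends of $D$, its p-value at height $z$ is the expected number of null peaks per site that reach $z$. This is the exact counterpart of $\lambda_z/T$.

Nearby p-values are now dependent, so we keep each test away from the ends of its interval. Fix $\eta>0$ and put

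$$r=2h,\qquad U_t=[t-r,t+r]\cap D,\qquad c=\frac{(2r+1)(1+\log T)}{\eta},\qquad\theta(g)=\frac{\alpha}{(1+\eta)(g+c)}.$$

**Buffered gap procedure.**

1. Declare $D$ *reachable*.
2. If $I$ is reachable, $U_t\subset I$ and $p_t\le\theta(|I|)$, add $t$ to $A$. Declare the two parts of $I\setminus\{t\}$ reachable.
3. Repeat step 2 over all $I$ and $t$ until nothing changes. Report the components of $\bigcup_{t\in A}W_t$.

There are $O(T^2)$ intervals, so this takes $O(T^3)$ comparisons.

**Theorem 2.3 (Finite-range dependence).** *Under the assumptions of this section, the buffered gap procedure has $\mathrm{rFDR}\le\alpha$ for all $T$, $h$, $\eta$ and $\mu\ge0$.*

The proof is in Appendix A.

**Discussion.** In gaps much longer than $h\log T$, a small $\eta$ makes the threshold nearly $\alpha/|I|$. The guarantee refers to the support of the original signal. It therefore avoids the smearing problem of [4, §1.2], at the cost of reporting whole windows.

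# Chapter 3. Higher Dimensions

### Chapter outline

Throughout this chapter $D=\{1,\dots,m\}^d$ and $n=m^d$. Section 3.1 shows that regionwise control forces familywise control when $d\ge2$. Section 3.2 limits what a single credit can cover, and Section 3.3 finds the resulting detection boundaries.

## 3.1 Connection to FWER controlling procedures

For $B\subset D$, let $V_B$ and $K_B$ be the counts that would result if the support were $B$.

**Lemma 3.1 (Bridging).** *Suppose the noise vector has a density on $\mathbb R^D$. If a procedure is valid at level $\alpha$, then for every $\mu\ge0$ and every $B\supset D_1$,*

$$\mathbb E_\mu\big[V_B/(V_B+K_B)\big]\le\alpha .$$

*Proof.* The signal $\mu+\delta\mathbb 1_B$ has support $B$, so the inequality holds under that signal. Translation is continuous in $L^1$, so the law of the data converges in total variation as $\delta\downarrow0$. The ratio is bounded, and the inequality passes to the limit. □

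On a line, take $B=D\setminus I$ for an interval $I\subset D_0$. Then $K_B\le2$, so any valid procedure reports a cluster inside $I$ with probability at most $3\alpha$. Thus familywise control within each null interval, the principle behind the gap procedure, is necessary up to a constant.

In higher dimensions one can remove a constant fraction of $D$, spread over the whole domain, and leave the rest connected.

**Theorem 3.1.** *Let $d\ge2$ and $m\ge2$, and suppose the noise vector has a density. If a procedure reports single sites and is valid at level $\alpha$ for the rFDR, then $\mathrm{FWER}\le8\alpha$ for every $\mu\ge0$.*

*Proof.* For $v\in\{0,1\}^2$, let $Q_v=\{t:(t_1,t_2)\equiv v \bmod 2\}$. In the first two coordinates, $D\setminus Q_v$ is a union of full rows and full columns, with at least one of each. So it is connected. Every site of $Q_v$ has a neighbour in it, and therefore $B=D_1\cup(D\setminus Q_v)$ is connected.

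Hence $K_B\le1$, and $V_B/(V_B+K_B)\ge\frac12\mathbb 1\{V_B>0\}$. By Lemma 3.1, the probability of a false discovery in $Q_v$ is at most $2\alpha$. The four sets $Q_v$ cover $D$. □

Since $\mathrm{rFDR}\le\mathrm{FWER}$ always, the two requirements are equivalent up to a constant factor in this setting.

## 3.2 Incorporating region size and shape

Let $\mathcal C$ be a family of connected sets, called *shapes*, that includes all singletons. Let $K_{\mathcal C}(\mathcal E,B)$ be the least number of shapes contained in $B$ whose union covers $\mathcal E\cap B$. The *$\mathcal C$-FDR* is defined like the rFDR, with $K_{\mathcal C}(\mathcal E,D_1)$ in place of $K$. The two agree whenever every region is a shape. Lemma 3.1 holds for the $\mathcal C$-FDR with the same proof.

We consider axis-parallel boxes, and the family $\mathcal A_s$ of connected sets with at most $s$ sites. For single-site discoveries, $\mathcal A_1$ gives the ordinary FDR. The family $\mathcal A_n$ gives the rFDR.

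**Shape procedure.** Run the step-down procedure with the common threshold $\theta=w/(1+w)$, where

$$w(A)=\alpha\min_{B:\ A\cup B\ne D}\ \frac{|A\setminus B|+K_{\mathcal C}(A,B)+1}{|D\setminus(A\cup B)|}.$$

**Proposition 3.1.** *With p-values as in Lemma 2.3, the shape procedure has $\mathcal C\text{-FDR}\le\alpha$ in every dimension.*

*Proof.* As $A$ grows, each numerator increases, each denominator decreases, and fewer sets $B$ are allowed. So $w$ is nondecreasing. The choice $B=D_1$ gives the budget inequality for $N(A)=|A\setminus D_1|+K_{\mathcal C}(A,D_1)$. Apply Lemma 2.3. □

## 3.3 Detection and power

Let the noise be iid $N(0,1)$, and put $p_t=\bar\Phi(y(t))$. Fix $\beta\in(0,1)$ and set $\pi=n^{-\beta}$. Independently across sites, let $\mu(t)=a$ with probability $\pi$ and $\mu(t)=0$ otherwise. Define

$$\text{power}=\mathbb E|\mathcal E\cap D_1|\,/\,(n\pi).$$

This model is used only to measure power. Validity is still required for every $\mu\ge0$.

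Let $\mathcal C$ be the family of boxes, or $\mathcal A_s$ for any sequence $s=s_n\in\{1,\dots,n\}$. Put

$$\psi(q)=\begin{cases}q,& d=1\text{ or }\mathcal C=\text{boxes},\\[2pt] \dfrac{q}{1+sq^{1/d}},& d\ge2\text{ and }\mathcal C=\mathcal A_s,\end{cases}\qquad\quad \kappa=\max\{1,\ n\psi(\pi)\}.$$

The quantity $\kappa$ acts as the effective number of discoveries.

**Theorem 3.2 (Detection boundary).** *Fix $d\ge1$, $\alpha,\beta\in(0,1)$, $b\in\mathbb R$ and $C_0>0$. In the model above, let $n\to\infty$ with*

$$a=\sqrt{2\log(n/\kappa)}+b .$$

*(a) The shape procedure has power at least $\Phi(b)-o(1)$. When $d=1$, so does the gap procedure.*

*(b) Consider all procedures that are valid at level $\alpha$ for the $\mathcal C$-FDR and report clusters of diameter at most $(\log n)^{C_0}$. The supremum of their power converges to $\alpha+(1-\alpha)\Phi(b)$.*

The proof is in Appendix A. Neither procedure in (a) needs to know $a$ or $\beta$. The improvement in (b) comes only from a trivial randomization: one may report every site with probability close to $\alpha$.

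**Discussion.** To first order the boundary is $\sqrt{2\rho\log n}$, with $\rho$ as follows.

| One credit covers | $d=1$ | $d\ge2$ |
|---|---|---|
| a site | $\beta$ | $\beta$ |
| a box | $\beta$ | $\beta$ |
| a connected set of at most $n^\gamma$ sites | $\beta$ | $\min\{1,\ \beta+(\gamma-\beta/d)_+\}$ |
| a whole region | $\beta$ | $1$ |

For $d\ge2$, the loss begins when $s$ reaches $n^{\beta/d}$, the typical distance between signals. It is complete when $s$ reaches $n^{1-\beta+\beta/d}$, the length of a network joining them all. Boxes may be arbitrarily large and leave the boundary unchanged, because there are only polynomially many of them.

# Chapter 4. Conclusion

## 4.1 Summary

On a line, each region can be counted once without knowing which detections are repeats. The guarantee holds in finite samples, and in the sparse Gaussian model it leaves the detection boundary unchanged. In higher dimensions the same requirement moves the boundary to that of Bonferroni, unless the size or shape covered by one credit is restricted.

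## 4.2 Future directions

The lower bounds of Chapter 3 join regions by arbitrarily weak signal. A known minimum amplitude would exclude this, and the boundary under that assumption is open. Theorem 3.2 concerns unsmoothed data, and we have not proved its analogue for the buffered procedure. We also have no efficient algorithm for the shape procedure in general.

# Appendix A. Proofs

**Proof of sharpness in Theorem 2.1.** Take $T=k+1$ and $D_1=\{1,\dots,k\}$, with a candidate of score zero at each point of $D_1$. All $k$ are discovered. The output is the smallest closed set, so the false discoveries come from independent runs on the $k+1$ unit intervals.

Let $X_{\bar u}$ be the number of discoveries in one such run, with mean $v(\bar u)<\infty$. As $k\to\infty$, the law of large numbers gives $\mathrm{rFDR}\to v(\bar u)/(v(\bar u)+1)$. By Lemma 2.2 and the Mecke equation,

$$v(\bar u)=\mathbb E\sum_I\min\{\alpha,\ \bar u|I|\},$$

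where $I$ runs over the $X_{\bar u}+1$ final gaps. In particular $v(\bar u)\le\alpha/(1-\alpha)$.

Construct the runs for all $\bar u$ from one Poisson process on $[0,1]\times[0,\infty)$. The outputs increase with $\bar u$ and have bounded mean size, so they are eventually constant almost surely. Dominated convergence gives $v(\infty)=\alpha(v(\infty)+1)$. Hence $v(\bar u)/(v(\bar u)+1)\to\alpha$. □

**Proof of Theorem 2.3.** Let $B=\{t:W_t\cap D_1\ne\emptyset\}$ and $\alpha'=\alpha/(1+\eta)$.

Each false cluster contains a point of $A\setminus B$. Each component of $B$ that meets $A$ contains a region met by a reported window, and different components contain different regions. Therefore $V/(V+K)\le|A\setminus B|/N_B(A)$.

*Step 1: leaving out a neighbourhood.* A reachable interval $I$ is obtained from $D$ by successive cuts at points outside $I$. So whether $I$ is reachable depends only on p-values outside $I$. It follows that

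$$G_t=\min\{|I|:I\text{ reachable},\ U_t\subset I\}$$

depends only on p-values outside $U_t$. By construction, $t\in A$ if and only if $p_t\le\theta(G_t)$.

Let $A^{[t]}\subset A$ be the output when all p-values in $U_t$ are replaced by $\infty$, and put $n_t=N_B(A^{[t]})+1$. Suppose $t\notin B$. Then $p_t$ is superuniform and independent of $(G_t,n_t)$, and $t\in A$ implies $N_B(A)\ge n_t$. Thus

$$\mathrm{rFDR}\le\mathbb E\sum_{t\notin B}\frac{\theta(G_t)}{n_t}.$$

We show that this sum is at most $\alpha$ for every realization. Call $t\notin B$ *far* if $U_t\cap A=\emptyset$, and *near* otherwise.

*Step 2: far sites.* For a far site no cut point is masked, so $A^{[t]}=A$. Reachable intervals are bounded by points of $A$ or by the ends of $D$, so $G_t\ge g_t(A)$. By (2.1), the far sites contribute at most $\alpha'$.

*Step 3: near sites.* List $A$ as $x_1,x_2,\dots$ in order of discovery, so that each point is obtained using only earlier cut points. Put $A_j=\{x_1,\dots,x_j\}$. For a near site $t$, let $j$ be the first index with $x_j\in U_t$. Then $A_{j-1}\subset A^{[t]}$, and

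$$n_t\ge N_B(A_{j-1})+1\ge N_B(A_j).$$

So every near site with $n_t\le k$ lies within distance $r$ of the largest $A_j$ that has $N_B(A_j)\le k$.

A point outside $B$ has at most $2r+1$ sites within distance $r$. A component of $B$ has at most $2r$ sites outside $B$ within that distance. Hence at most $(2r+1)k$ near sites have $n_t\le k$. The $i$th smallest value of $n_t$ among near sites is therefore at least $\lceil i/(2r+1)\rceil$, and

$$\sum_{t\text{ near}}\frac1{n_t}\le(2r+1)(1+\log T).$$

Since $\theta\le\alpha'/c$, the near sites contribute at most $\alpha'\eta$. The total is at most $\alpha'(1+\eta)=\alpha$. □

The next lemma bounds the thresholds produced by a random set of discoveries. For the gap procedure, $w_t(A)=\alpha/g_t(A)$. For the shape procedure, $w_t(A)=w(A)$. The covering of a connected set by cubes along a walk is standard for lattice animals [5].

**Lemma A.1.** *Let $L$ contain each site independently with probability $q$, where $nq\ge\log^2n$. For each procedure in Theorem 3.2(a), with probability $1-O(n^{-2})$ uniformly in $q$ and $s$,*

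$$w_t(L)\ge\frac{\alpha\,\psi(q)}{24\log n}\qquad\text{for all }t\notin L.$$

*Proof.* *Gap procedure.* Some run of $\lceil3\log n/q\rceil$ sites misses $L$ with probability at most $n\cdot n^{-3}$. Otherwise every gap has size at most $3\log n/q$.

*Boxes.* Given $B$, let $B'\subset B$ be a union of $k=K_{\mathcal C}(L,B)$ boxes that covers $L\cap B$. The ratio in the definition of $w(L)$ is at least

$$\frac{|L\setminus B'|+k+1}{|D\setminus B'|}.$$

If $q|D\setminus B'|\le24(k+1)\log n$, this is at least $q/(24\log n)$.

For any fixed union $B'$ of $k$ boxes with $q|D\setminus B'|>24(k+1)\log n$, Chernoff's bound gives $|L\setminus B'|\ge q|D\setminus B'|/2$, except with probability $n^{-3(k+1)}$. The ratio is then at least $q/2$. There are at most $n^{2k}$ unions of $k$ boxes, so the total failure probability is at most $2n^{-3}$.

This also covers $\mathcal A_s$ when $d=1$, since its members are boxes and so $K_{\mathcal A_s}\ge K_{\text{boxes}}$.

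*The family $\mathcal A_s$ with $d\ge2$.* Let $\ell=\lceil q^{-1/d}\rceil$. A cube of side $\ell$ contains at most $2^d$ points of $L$ on average. By Chernoff's bound, with probability $1-O(n^{-2})$ every such cube contains at most $\log n$ points, and $|L|\ge nq/2$.

A member of $\mathcal A_s$ is traversed by a walk of at most $2s$ sites. Cutting the walk into pieces of $\ell$ sites covers it by at most $1+2sq^{1/d}$ cubes. So each shape contains at most $2(1+sq^{1/d})\log n$ points of $L$.

For every $B$, the set $L$ is covered by $|L\setminus B|+K_{\mathcal C}(L,B)$ shapes. Therefore

$$w(L)\ge\frac{\alpha}{n}\cdot\frac{nq/2}{2(1+sq^{1/d})\log n}=\frac{\alpha\,\psi(q)}{4\log n}. \qquad\square$$

**Proof of Theorem 3.2(a).** Put $z=\sqrt{2\log(n/\kappa)}$, so that $2\beta\log n\le z^2\le2\log n$. A non-null p-value has distribution function $G(u)=\Phi(a-\bar\Phi^{-1}(u))$. For large $n$ we have $a>0$, so $G$ is concave and $G(u)/u$ is nonincreasing.

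Let $u_j=2^{-j}\kappa/(n\log^3n)$ and $L_j=\{t:p_t\le u_j\}$. Since

$$\bar\Phi^{-1}(u_0)\le\sqrt{z^2+6\log\log n}=z+o(1),$$

we have $G(u_0)\ge\Phi(b)-o(1)$. It suffices to show that $L_0\subset A$ with probability $1-O(n^{-2}\log n)$.

Let $J=O(\log n)$ be the first index with $u_J\le\alpha/(n+\alpha)$. All thresholds are at least $\alpha/(n+\alpha)$, so $L_J\subset A$. If $J=0$ we are done. Otherwise, for large $n$, we have $\kappa=n\psi(\pi)>1$ and $u_J\ge\alpha/(4n)$.

The set $L_j$ contains each site independently with some probability $q_j\ge\pi G(u_j)$. The function $\psi$ is increasing, and $\psi(xq)\ge x\psi(q)$ for $x\in[0,1]$. So for $j\le J$,

$$\psi(q_j)\ge G(u_j)\psi(\pi)\ge\frac{u_j}{u_0}G(u_0)\psi(\pi)=u_j\,G(u_0)\log^3n .$$

In particular $nq_j\ge n\psi(q_j)\ge\log^2n$ for large $n$, and Lemma A.1 applies. With probability $1-O(n^{-2}\log n)$ it gives $w_t(L_j)\ge4u_j$ for all $j\le J$ and $t\notin L_j$. Since $u_j\le1/4$, this yields $\theta_t(L_j)\ge2u_j$.

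On that event, suppose $L_j\subset A$ with $j\ge1$. Every $t\notin A$ then has $p_t>\theta_t(A)\ge\theta_t(L_j)\ge u_{j-1}$, so $L_{j-1}\subset A$. Induction gives $L_0\subset A$. □

**Proof of Theorem 3.2(b).** For attainability, fix $\alpha'<\alpha$. With probability $\alpha'$ report every site individually, and otherwise run the shape procedure at level $\alpha-\alpha'$. This is valid at level $\alpha$, and by (a) its power is at least $\alpha'+(1-\alpha')\Phi(b)-o(1)$. Let $\alpha'\uparrow\alpha$.

For the converse, take any sequence of valid procedures with clusters of diameter at most $h=(\log n)^{C_0}$ in the supremum norm. Keep $z$ as in part (a). Below, $C$ denotes constants that depend only on $d$.

*Step 1: a thin enlargement of the support.* With probability tending to one, $|D_1|\le2n\pi$. On this event we construct $B\supset D_1$, depending only on $D_1$, such that

$$|B|\le Cn^{1-\beta/2}\quad\text{and}\quad B\text{ is a union of at most }C\kappa\text{ shapes}. \tag{A.1}$$

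Off this event, put $B=D_1$.

If $d=1$, or $\mathcal C$ is the family of boxes, or $s\pi^{1/d}<1$, then $n\pi\le2\kappa$ and $B=D_1$ satisfies (A.1).

Otherwise we use a short connecting network, in the manner of Few [8]. Put $\ell=\lceil\pi^{-1/d}\rceil$. Take all axis-parallel lines whose fixed coordinates are congruent to $1$ modulo $\ell$. Their union is connected and has at most $dm\lceil m/\ell\rceil^{d-1}\le Cn\pi^{1-1/d}$ sites. Join each site of $D_1$ to it by a path of at most $d\ell$ sites.

The resulting set $B$ is connected, and $|B|\le Cn\pi^{1-1/d}\le Cn^{1-\beta/2}$. Cutting a walk that traverses $B$ into pieces of $s$ sites writes it as a union of at most $\lceil2|B|/s\rceil$ members of $\mathcal A_s$. This number is at most $C\kappa$, because $s\pi^{1/d}\ge1$.

*Step 2: few large null values lie near $B$.* Fix $\delta\in(0,1)$ and $M>1$. Call $t$ a *band site* if $z-M\le y(t)\le z-\delta$. For large $n$ we have $z>M$, and $\bar\Phi(z-M)\le(\kappa/n)e^{zM}$.

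Given $D_1$ with $|D_1|\le2n\pi$, the expected number of null band sites within distance $h$ of $B$ is at most

$$Cn^{1-\beta/2}(2h+1)^d(\kappa/n)e^{zM}=o(\kappa).$$

By Markov's inequality, there are at most $\kappa$ such sites with probability tending to one.

*Step 3: reporting many true band sites forces many null ones.* Condition on $y$ and on the procedure's randomization. The indicators $\mathbb 1\{t\in D_1\}$ are then independent. At a band site, the conditional odds of being null are

$$\frac{(1-\pi)\phi(y(t))}{\pi\,\phi(y(t)-a)}\ge\frac{1-\pi}{\pi}e^{-(z-\delta)^2/2}=\frac{\omega\kappa}{n\pi},\qquad \omega=(1-\pi)e^{z\delta-\delta^2/2}.$$

Because $z^2\ge2\beta\log n$, the factor $\omega$ grows faster than any power of $\log n$.

Let $m_0$ and $m_1$ be the conditional expected numbers of null and non-null band sites in $\mathcal E$, and let $F=\{m_1\ge\delta n\pi\}$. On $F$ the odds bound gives $m_0\ge\delta\omega\kappa$. By Chebyshev's inequality, $\mathcal E$ then contains at least $\delta\omega\kappa/2$ null band sites, except with conditional probability $4/(\delta\omega)=o(1)$.

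By Step 2, all but $\kappa$ of these sites are farther than $h$ from $B$, so their clusters miss $B$. A cluster has at most $(h+1)^d$ sites. Thus on $F$, outside an event of probability $o(1)$,

$$V_B\ge\frac{(\delta\omega/2-1)\,\kappa}{(h+1)^d},\qquad K_{\mathcal C}(\mathcal E,B)\le C\kappa .$$

These bounds give $V_B/(V_B+K_{\mathcal C}(\mathcal E,B))\ge1-o(1)$. Applying Lemma 3.1 conditionally on $\mu$, we conclude that $\mathbb P(F)\le\alpha+o(1)$.

*Step 4: the power.* Let $Z$ count the sites of $D_1$ that are not band sites. By the law of large numbers, in $L^1$,

$$\frac{|D_1|}{n\pi}\to1,\qquad\frac{Z}{n\pi}\to\zeta=\Phi(b+\delta)+\Phi(-b-M)\le1 .$$

On $F$, bound $|\mathcal E\cap D_1|$ by $|D_1|$. On $F^c$, bound it by $Z$ plus the number of non-null band sites in $\mathcal E$. The latter contributes $\mathbb E[m_1\mathbb 1_{F^c}]\le\delta n\pi$ in expectation. Therefore

$$\text{power}\le\mathbb P(F)+(1-\mathbb P(F))\zeta+\delta+o(1)\le\alpha+(1-\alpha)\zeta+\delta+o(1).$$

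Let $n\to\infty$, and then let $\delta\downarrow0$ and $M\to\infty$. □
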